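\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}

\title{Burkholder inequality by comparing second derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A comparison of two second derivatives, together with the inequalities of Minkowski and Doob, gives both halves of the Burkholder inequality for real-valued discrete-time martingales and all $1<p<\infty$.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the following classical result.

\begin{theorem}[Burkholder]\label{t.B}
Let $1<p<\infty$. There are numbers $0<c_p\le C_p<\infty$, depending only on $p$, such that all real-valued martingales $(X_n)_{n=1}^\infty$ satisfy
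\begin{equation}\label{e.B}
c_p^p\,\E (X_n^*)^p\le \E S_n(X)^p\le C_p^p\,\E (X_n^*)^p,\qquad n\ge 1.
\end{equation}
Here $X_0=0$, $\Delta X_j=X_j-X_{j-1}$, $X_n^*=\max_{1\le j\le n}|X_j|$ and $S_n(X)=\bigl(\sum_{j=1}^n(\Delta X_j)^2\bigr)^{1/2}$.
\end{theorem}

Burkholder obtained \eqref{e.B} by interpolation in \cite{B66} and by distribution function inequalities in \cite{B73}. Another standard route starts from the case $p=1$, due to Davis \cite{Davis}, and reaches $p>1$ through the Garsia--Neveu lemma; see Garsia \cite{Garsia} and Zorin-Kranich \cite[Section~1]{ZK}. Beiglb\"ock and Siorpaes \cite{BS} gave a pathwise version of that route, based on two elementary inequalities verified case by case. Bogdan and Wi\k{e}cek \cite{BW} use estimates of the Bregman divergence of $|x|^p$. They treat the upper and lower bounds for $p<2$ and $p>2$ by four separate arguments, one of which relies on duality.

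The shortest earlier proof known to us is again due to Burkholder \cite{B88,B91}; see also Ba\~nuelos \cite[Sections~1.1 and~2.3]{Ban}. It realizes $S_n(X)$ as the length of a vector-valued martingale and uses the special function
\[
p(1-1/p^*)^{p-1}\bigl(|y|-(p^*-1)|x|\bigr)\bigl(|x|+|y|\bigr)^{p-1},\qquad p^*=\max\{p,p/(p-1)\}.
\]
One has to show that this function majorizes $|y|^p-(p^*-1)^p|x|^p$, and to compute and regroup its Hessian in order to see that it is concave along suitable lines.

In the proof below there is no majorization to check, and we only differentiate the $p$-th power of the Euclidean norm. Given martingales $M$ and $N$ whose increments have equal lengths, we compare $M$ with the larger martingale $Z=(M,\sqrt K N)$. Since $|Z|\ge |M|$, the monotonicity of $r\mapsto r^{p-2}$ orders the second derivatives of $|Z|^p$ and of a multiple of $|M|^p$ along each jump. This is the single line \eqref{e.key}, and it serves both bounds and all $p>1$. No stopping times, decompositions, interpolation or duality are involved.

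\textbf{Sources of the ideas.}
The comparison is modelled on P.~Stein's proof \cite{Stein} of the M.~Riesz theorem; see also Ess\'en \cite{Essen}. There, for analytic $f$ and $1<p\le2$, the Laplacian of $|f|^p$ is bounded by $p/(p-1)$ times that of $|\operatorname{Re}f|^p$. The vector-valued martingale \eqref{e.N} and the use of concavity along jumps are taken from Burkholder \cite{B88,B91}. Sharp upper bounds for $\E(|M_n|^2+K|N_n|^2)^{p/2}$, when $N$ is a martingale transform of $M$, were studied by Boros, Janakiraman and Volberg \cite{BJV} and Ivanisvili \cite{Iv}. What we add is that Stein's comparison works along arbitrary jumps and that, for $p>2$, its reversed form is equally useful once $K>p-2$. We are not aware of an earlier proof of \eqref{e.B} along these lines.

The argument, which occupies Section~\ref{s.proof}, yields
\begin{equation}\label{e.const}
c_p=\begin{cases}
(p-1)^2/(2p) & \text{if } 1<p\le 2,\\
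1/(2p) & \text{if } p>2,
\end{cases}
\qquad
C_p=\begin{cases}
2/(p-1) & \text{if } 1<p\le 2,\\
2(p-1) & \text{if } p>2.
\end{cases}
\end{equation}
These values do not improve the known ones. Each loses a factor of $2$ against the value given by Burkholder's function and Doob's inequality. In particular, for $p\ge2$ our $c_p$ is half of the optimal constant $1/p$ \cite[(3.9)]{B91}. A smaller $C_p$ is obtained in \cite{BW}; for $p>2$ it is Garsia's $\sqrt{2p}$.

We write $|\cdot|$ for the Euclidean norm in any dimension and $\|Y\|_p=(\E|Y|^p)^{1/p}$. For $p>1$ the function $v\mapsto|v|^p$ is continuously differentiable. Its gradient is $p\,v^{\langle p-1\rangle}$, where $v^{\langle p-1\rangle}=|v|^{p-2}v$ for $v\ne0$ and $0^{\langle p-1\rangle}=0$. Along a line $v=v(t)=a+th$, at every $t$ with $v(t)\neq0$, we have
\[
(|v|^p)''=p|v|^{p-2}\Bigl(|h|^2+(p-2)\Bigl(h\cdot\frac{v}{|v|}\Bigr)^2\Bigr).
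\]
Since $0\le (h\cdot v/|v|)^2\le|h|^2$, it follows that
\begin{equation}\label{e.between}
(|v|^p)''\quad\text{lies between}\quad p|v|^{p-2}|h|^2\quad\text{and}\quad p(p-1)|v|^{p-2}|h|^2.
\end{equation}

\section{Proof of the Burkholder inequality}\label{s.proof}

Fix $n\ge1$ and $1<p<\infty$. All martingales below refer to one filtration $(\mathcal F_j)_{j=1}^n$. As in Theorem~\ref{t.B}, they are given the value $0$ at time $0$, and need not have mean zero.

\begin{lemma}\label{l.main}
Let $(M_j)_{j=1}^n$ and $(N_j)_{j=1}^n$ be martingales in $L^p$, each with values in a Euclidean space, such that $|\Delta M_j|=|\Delta N_j|$ for $1\le j\le n$. Let $K>0$ and $\kappa=(1+K)/(p-1)$. If $1<p\le2$, then
\begin{equation}\label{e.main}
\E\bigl(|M_n|^2+K|N_n|^2\bigr)^{p/2}\le\kappa\,\E|M_n|^p.
\end{equation}
If $p>2$, then the reverse inequality holds.
\end{lemma}

\begin{proof}
Consider the martingale $Z_j=(M_j,\sqrt K N_j)$. Fix $j$ and a sample point, and for $t\in\R$ put
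\[
m(t)=M_{j-1}+t\Delta M_j,\qquad z(t)=Z_{j-1}+t\Delta Z_j,\qquad u(t)=|z(t)|^p-\kappa|m(t)|^p.
\]
Then $|z|\ge|m|$ and $|\Delta Z_j|^2=(1+K)|\Delta M_j|^2$. Let $p\le2$. Wherever $m\ne0$, \eqref{e.between} gives
\begin{equation}\label{e.key}
(|z|^p)''\le p|z|^{p-2}|\Delta Z_j|^2\le p(1+K)|m|^{p-2}|\Delta M_j|^2\le\kappa\,(|m|^p)''.
\end{equation}
Hence $u$ is concave. Indeed, if $\Delta M_j=0$, then $u$ is constant; otherwise $u'$ is continuous and $u''\le0$ except at one point at most. Therefore
\begin{equation}\label{e.tangent}
u(1)-u(0)\le u'(0)=p\,Z_{j-1}^{\langle p-1\rangle}\cdot\Delta Z_j-\kappa p\,M_{j-1}^{\langle p-1\rangle}\cdot\Delta M_j.
\end{equation}
The right-hand side vanishes for $j=1$. For $j\ge2$ it is integrable by H\"older's inequality and has conditional expectation zero given $\mathcal F_{j-1}$. Thus the sequence $\E(|Z_j|^p-\kappa|M_j|^p)$, $0\le j\le n$, is nonincreasing. It starts at $0$, so \eqref{e.main} follows.

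For $p>2$, each of the three inequalities in \eqref{e.key} is reversed. Then $u$ is convex, \eqref{e.tangent} is reversed, and the same sequence is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.B}]
We first show that $M$ and $N$ as in Lemma~\ref{l.main} satisfy
\begin{equation}\label{e.MN}
C_p^{-1}\|M_n\|_p\le\|N_n\|_p\le C_p\|M_n\|_p,
\end{equation}
with $C_p$ from \eqref{e.const}. The assumptions are symmetric in $M$ and $N$, so it suffices to prove either one of the two bounds.

For $\mathbf{1<p\le2}$ take $K=1$. Then \eqref{e.main} gives $\E|N_n|^p\le C_p\,\E|M_n|^p\le C_p^p\,\E|M_n|^p$.

For $\mathbf{p>2}$ take $K=2p-3$, so that $\kappa=2$. The lemma and Minkowski's inequality in $L^{p/2}$ give
\[
4^{1/p}\|M_n\|_p^2\le\bigl\||M_n|^2+K|N_n|^2\bigr\|_{p/2}\le\|M_n\|_p^2+K\|N_n\|_p^2.
\]
Since $4^{1/p}\ge e^{1/p}\ge1+1/p$, we get $\|M_n\|_p^2\le pK\|N_n\|_p^2$. Both $p$ and $K$ are at most $C_p=2p-2$, which proves \eqref{e.MN}.

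Now let $X$ be a real-valued martingale. For $j\le n$ we have $|X_j|\le X_n^*$ and $|X_j|\le\sqrt n\,S_n(X)$. So if one of $X_1,\dots,X_n$ is not in $L^p$, then all the terms of \eqref{e.B} are infinite. Otherwise we apply \eqref{e.MN} to $M=X$ and the martingale
\begin{equation}\label{e.N}
N_j=(\Delta X_1,\dots,\Delta X_j,0,\dots,0)\in\R^n,\qquad 1\le j\le n,
\end{equation}
for which $|\Delta N_j|=|\Delta X_j|$ and $|N_n|=S_n(X)$. We obtain
\[
C_p^{-1}\|X_n\|_p\le\|S_n(X)\|_p\le C_p\|X_n\|_p.
\]
Finally, $\|X_n\|_p\le\|X_n^*\|_p\le\frac{p}{p-1}\|X_n\|_p$ by Doob's maximal inequality \cite[Chapter~VII, Theorem~3.4]{Doob}. This gives \eqref{e.B} with $c_p=(p-1)/(pC_p)$, as stated in \eqref{e.const}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ban}
R.~Ba\~nuelos. The foundational inequalities of D.~L. Burkholder and some of their ramifications. \emph{Illinois J. Math.}, 54(3):789--868, 2010.

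\bibitem{BS}
M.~Beiglb\"ock and P.~Siorpaes. Pathwise versions of the Burkholder--Davis--Gundy inequality. \emph{Bernoulli}, 21(1):360--373, 2015.

\bibitem{BW}
K.~Bogdan and M.~Wi\k{e}cek. Burkholder inequality by Bregman divergence. arXiv:2103.06358, 2021.

\bibitem{BJV}
N.~Boros, P.~Janakiraman, and A.~Volberg. Perturbation of Burkholder's martingale transform and Monge--Amp\`ere equation. \emph{Adv. Math.}, 230:2198--2234, 2012.

\bibitem{B66}
D.~L. Burkholder. Martingale transforms. \emph{Ann. Math. Statist.}, 37:1494--1504, 1966.

\bibitem{B73}
D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42, 1973.

\bibitem{B88}
D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158:75--94, 1988.

\bibitem{B91}
D.~L. Burkholder. Explorations in martingale theory and its applications. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX---1989}, Lecture Notes in Math. 1464, pages 1--66. Springer, Berlin, 1991.

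\bibitem{Davis}
B.~Davis. On the integrability of the martingale square function. \emph{Israel J. Math.}, 8:187--190, 1970.

\bibitem{Doob}
J.~L. Doob. \emph{Stochastic Processes}. Wiley, New York, 1953.

\bibitem{Essen}
M.~Ess\'en. A superharmonic proof of the M.~Riesz conjugate function theorem. \emph{Ark. Mat.}, 22:241--249, 1984.

\bibitem{Garsia}
A.~M. Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. W.~A. Benjamin, Reading, Mass., 1973.

\bibitem{Iv}
P.~Ivanisvili. Inequality for Burkholder's martingale transform. \emph{Anal. PDE}, 8(4):765--806, 2015.

\bibitem{Stein}
P.~Stein. On a theorem of M.~Riesz. \emph{J. London Math. Soc.}, 8:242--247, 1933.

\bibitem{ZK}
P.~Zorin-Kranich. Lecture notes on martingale inequalities. arXiv:2404.17197, 2024.

\end{thebibliography}

\end{document}
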